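# SHARP CONDITION NUMBER BOUNDS FOR M-MATRIX SCALAR PRODUCTS IN OPTIMAL CONTROL WITH CONTROL AND STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Herzog and Sachs precondition the Newton systems of constrained elliptic control problems by scalar product matrices, and they ask what can be gained from parameter dependent norms. This question is answered for scalar products given by symmetric M-matrices, which may depend arbitrarily on the parameters, the mesh and the active set. The setting is their model problem, discretized by finite differences on a square or cube, with control cost $\nu\le1$. On fine meshes, the best attainable condition number for the worst active set is of exact order $\gamma^{2/9}$. Here $\gamma=1/\nu$ for control constraints, $\gamma=\nu/\varepsilon^2$ for mixed constraints, and $\gamma=1/\varepsilon$ for the Moreau-Yosida penalty, and $\gamma\ge1$ is assumed. The exact order is found for all other mesh sizes as well. For block diagonal preconditioning of the reduced control-constrained and Moreau-Yosida systems, the exponent is $1/9$. The upper bounds are attained by weighted $H^1$ scalar products which are assembled in linear time. In the Moreau-Yosida case, the lower bounds apply at the solution of a problem with fixed smooth data.

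**Key words.** preconditioned conjugate gradient method, saddle point problems, control and state constraints, parameter dependent norms, M-matrices, lower bounds

**AMS subject classifications.** 49M15, 65F08, 65F10, 65N22

## 1. Introduction

Building on an idea of Bramble and Pasciak [2], Schöberl and Zulehner [13] devised a preconditioned conjugate gradient (pcg) method for saddle point matrices

$$\mathcal K=\begin{pmatrix}A&B^\top\\ B&0\end{pmatrix}\tag{1.1}$$

which needs only approximate inverses of two scalar product matrices. Herzog and Sachs [6] applied it to the Newton systems of elliptic control problems with control constraints (CC), mixed control-state constraints (MC), and a Moreau-Yosida penalty (MY). They use the standard scalar products of $H^1$ and $L^2$. Their condition number bounds deteriorate as the control cost $\nu$ or the regularization parameter $\varepsilon$ tends to zero.

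Without inequality constraints, a reweighting of the $H^1$ norm removes the dependence on $\nu$ entirely [13]. The outlook of [6] accordingly proposes to look for $\varepsilon$ dependent norms. In this paper we determine how far that proposal can be taken with scalar products of the same kind.

We admit all *Stieltjes matrices*, that is, symmetric positive definite matrices with nonpositive off-diagonal entries. These include every positive definite form

$$\sum_{i,j}c_{ij}(v_i-v_j)^2+\sum_i d_iv_i^2,\qquad c_{ij}\ge0,$$

and hence weighted $L^2$ and $H^1$ norms with arbitrary variable coefficients, as well as Slobodeckij norms of order below one. Our lower bounds extend to spectrally equivalent approximations, such as convergent multigrid cycles. For the discrete model problem specified below and fine meshes, the outcome is as follows.

| problem | bound in [6] | best possible for the worst active set |
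|---|---|---|
| (CC), $\nu\le1$ | $\nu^{-1}$ | $\nu^{-2/9}$ |
| (MC), $\varepsilon^2\le\nu\le1$ | $\nu^{-1}\varepsilon^{-2}$ | $\nu^{2/9}\varepsilon^{-4/9}$ |
| (MY), $\varepsilon,\nu\le1$ | $\nu^{-1}\varepsilon^{-1}$ | $\varepsilon^{-2/9}$ |

All three bounds can thus be improved substantially, but no scalar products in this class are robust.

The obstruction is simple to describe for (MY) with $\nu=1$. Let the active set be a slab of width $\varepsilon^{1/3}$. A state can change sign across this slab at bounded cost, and the slab supports oscillating adjoint states concentrated in a layer of width $\varepsilon^{2/9}$. Taking absolute values does not increase a Stieltjes norm. However, it gives the state a kink and removes the cancellation in the adjoint state, so that the two become strongly coupled by the differential operator. Most of our work goes into showing that no active set is worse.

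We now relate these results to the literature. Robust norms for saddle point problems are characterized abstractly in [16]. Parameter dependent block diagonal norms for inequality constrained problems are studied in [8]. For control constraints, the bound known for such norms, uniformly in the mesh and the active set, is of order $\nu^{-1/2}$; see [8] and the recent paper [5]. On fine meshes we obtain $\nu^{-1/9}$ for the corresponding reduced system and show that this is optimal in our class. The limitations of particular parameter dependent norms are discussed in [4, Remark 2.4]. We know of no earlier lower bound which covers all weights at once.

The preconditioners in [10, 11, 12] involve products of second order operators, and the robust preconditioner for limited observations in [9] uses an $H^2$ norm. These are not of Stieltjes type. Our results show that leaving the class, as these papers do, is necessary for robustness.

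Several tools are borrowed from potential theory. The relation between M-matrices and absolute values goes back to Beurling and Deny [1], and the kink is the defect in Kato's inequality [7]. Our weight is a variant of the critical radius of Fefferman and Phong [3] and Shen [14], and Proposition 5.3 is a fourth order inequality in the spirit of theirs.

Section 2 recalls the pcg method and derives a general lower bound for its condition number. Section 3 introduces the control problems and states the two main theorems. The lower bounds are proved in Section 4 and the upper bounds in Section 5. Section 6 concludes.

**Assumptions.** Let $\Omega=(0,1)^d$ with $d\in\{2,3\}$ be divided into cubic cells of side $h=2^{-J}$, $J\ge1$, with centers $t^i$. Grid functions are identified with piecewise constant functions. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and a subscript restricts the domain of integration.

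An *edge* $e$ is a pair of cells $i,j$ with a common face. We set $\partial_ev=(v_j-v_i)/h$ and $\|\partial v\|^2=h^d\sum_e|\partial_ev|^2$. The state operator $L=I-\Delta_h$ is the standard discretization of $I-\Delta$ with Neumann conditions, so that $(Lv,v)=\|\partial v\|^2+\|v\|^2$. In one dimension, $-\Delta_h$ has the eigenfunctions $\cos(k\pi t)$, $0\le k<1/h$, with eigenvalues

$$4h^{-2}\sin^2(k\pi h/2)\in[4k^2,\pi^2k^2].\tag{1.2}$$

**Notation.** The symbols $\preceq$ and $\prec$ denote the Loewner order. The constants $c,C$, and those implied by $\lesssim$ and $\sim$, are positive and absolute. For a matrix with real spectrum, $\kappa$ is the ratio of the largest to the smallest modulus of an eigenvalue. Absolute values of vectors are taken componentwise. For a scalar product matrix $\mathcal X$ we put

$$\Lambda(\mathcal X)=\max_{x\ne0}\frac{\||x|\|_{\mathcal X}}{\|x\|_{\mathcal X}}\ge1 .$$

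A Stieltjes matrix has $\Lambda=1$. If $c_1\mathcal X\preceq\widehat{\mathcal X}\preceq c_2\mathcal X$, then $\Lambda(\widehat{\mathcal X})^2\le(c_2/c_1)\Lambda(\mathcal X)^2$.

## 2. Preconditioned Conjugate Gradient Method

Let $A\in\mathbb R^{n\times n}$ in (1.1) be symmetric positive definite, and let $B\in\mathbb R^{m\times n}$ have rank $m$. We write $a(x,w)=w^\top Ax$ and $b(x,q)=q^\top Bx$. The preconditioner of [13, 6] is

$$\widehat{\mathcal K}=\begin{pmatrix}\widehat A&B^\top\\ B&S-\widehat S\end{pmatrix},\qquad S=B\widehat A^{-1}B^\top .$$

A pair of symmetric matrices $(\widehat A,\widehat S)$ is called *admissible* if $A\prec\widehat A$ and $0\prec\widehat S\prec S$. This is the condition under which the pcg method is defined. Let $\alpha$ be the largest number in $(0,1]$ with $a(x,x)\ge\alpha\|x\|_{\widehat A}^2$ on $\ker B$. Let $\beta>1$ be the smallest number with $S\preceq\beta\widehat S$.

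**THEOREM 2.1** ([13, Theorem 2.2]; see also [6, Corollary 2.3]). *For an admissible pair, $\widehat{\mathcal K}^{-1}\mathcal K$ is symmetric and positive definite in the scalar product $\widehat{\mathcal K}-\mathcal K$, and*

$$\kappa(\widehat{\mathcal K}^{-1}\mathcal K)\le\frac{(1+\sqrt5)^2}{2}\,\frac\beta\alpha .$$

Suppose that scalar products $\mathcal X,\mathcal Q$ satisfy

$$A\preceq\mathcal X,\qquad a(x,x)\ge\alpha_0\|x\|_{\mathcal X}^2\ \text{ on }\ker B,\qquad k_0^2\mathcal Q\preceq B\mathcal X^{-1}B^\top\preceq\|b\|^2\mathcal Q\tag{2.1}$$

with $\alpha_0\le1$. Then $\widehat A=2\mathcal X$ and $\widehat S=k_0^2\mathcal Q/4$ are admissible, and Theorem 2.1 gives

$$\kappa(\widehat{\mathcal K}^{-1}\mathcal K)\le\frac{21\,\|b\|^2}{\alpha_0k_0^2}.\tag{2.2}$$

To bound the actual condition number from below, we need a converse.

**LEMMA 2.2.** *If the pair is admissible and $\ker B\ne\{0\}$, then $\kappa(\widehat{\mathcal K}^{-1}\mathcal K)\ge\beta/\alpha$.*

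*Proof.* The matrix

$$\mathcal K-\mu\widehat{\mathcal K}=\begin{pmatrix}A-\mu\widehat A&(1-\mu)B^\top\\(1-\mu)B&-\mu(S-\widehat S)\end{pmatrix}$$

has $m$ negative eigenvalues for $\mu=0$ and $n$ negative eigenvalues for large $\mu$. This number can change only at eigenvalues $\mu$ of $\widehat{\mathcal K}^{-1}\mathcal K$.

If $\mu>\alpha$, there is $x\in\ker B$ with $x^\top(A-\mu\widehat A)x<0$. The matrix is then negative definite on $\operatorname{span}\{x\}\times\mathbb R^m$, which has dimension $m+1$. Hence the smallest eigenvalue of $\widehat{\mathcal K}^{-1}\mathcal K$ is at most $\alpha$.

If $1<\mu<\beta$, then $\mu\widehat A-A\succeq(\mu-1)\widehat A$. The $(1,1)$ block is therefore negative definite, and its Schur complement is bounded above by $-\mu(S-\widehat S)+(\mu-1)S=\mu\widehat S-S$. The latter matrix has a negative eigenvalue, so there are at least $n+1$ negative eigenvalues in total. Hence the largest eigenvalue of $\widehat{\mathcal K}^{-1}\mathcal K$ is at least $\beta$. ∎

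**COROLLARY 2.3.** *Let $s(q)=q^\top BA^{-1}B^\top q=\max_{w\neq0} b(w,q)^2/a(w,w)$. For every admissible pair, every $x\in\ker B\setminus\{0\}$ and every $q\ne0$,*

$$\Lambda(\widehat A)^2\Lambda(\widehat S)^2\,\kappa(\widehat{\mathcal K}^{-1}\mathcal K)\ge\frac{b(|x|,|q|)^2}{a(x,x)\,s(q)}.$$

*Proof.* We have $\|x\|_{\widehat A}^2\le a(x,x)/\alpha$ and $\|q\|_{\widehat S}^2\le q^\top Sq\le s(q)$. Moreover, $b(|x|,|q|)^2\le\beta\,\||x|\|_{\widehat A}^2\,\||q|\|_{\widehat S}^2$. Now apply Lemma 2.2. ∎

The right hand side does not depend on the preconditioner.

## 3. Application to Constrained Optimal Control Problems

As in [6], we minimize

$$\tfrac12\|y-y_d\|^2+\tfrac\nu2\|u\|^2\quad\text{subject to}\quad Ly=u.$$

Problem (CC) has pointwise bounds on $u$, and problem (MC) has pointwise bounds on $\varepsilon u+y$. In problem (MY), the term $\frac1{2\varepsilon}\|(y-y_b)_+\|^2+\frac1{2\varepsilon}\|(y_a-y)_+\|^2$ is added to the objective.

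A semismooth Newton step has a matrix of the form (1.1) which depends on the active set $\mathcal A$, a union of cells [6, Section 3]. The unknowns are $x=(y,u)$ and $q=(p,\xi)$, where $\xi$ lives on $\mathcal A$ and is absent for (MY). The bilinear forms are

| | $a(x,x)$ | $b(x,q)$ |
|---|---|---|
| (CC) | $\lVert y\rVert^2+\nu\lVert u\rVert^2$ | $(Ly-u,p)+(u,\xi)_{\mathcal A}$ |
| (MC) | $\nu^{-1}\lVert y\rVert^2+\lVert u\rVert^2$ | $(Ly-u,p)+(y+\varepsilon u,\xi)_{\mathcal A}$ |
| (MY) | $\nu^{-1}\lVert y\rVert^2+(\nu\varepsilon)^{-1}\lVert y\rVert_{\mathcal A}^2+\lVert u\rVert^2$ | $(Ly-u,p)$ |

For (MC) and (MY) we have divided the objective by $\nu$, which merely rescales $\widehat A$ and $\widehat S$. In each case $B$ has full row rank; this also follows from the inf-sup estimates in Section 5.3.

To treat the three problems together, we introduce a set $\Sigma$, a length $R$, a coefficient $\Gamma$, the contrast $\gamma=\Gamma R^4$, and a multiplication operator $D$:

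| | $\Sigma$ | $R$ | $\Gamma$ | $\gamma$ | $D$ |
|---|---|---|---|---|---|
| (CC) | $\Omega\setminus\mathcal A$ | $1$ | $\nu^{-1}$ | $\nu^{-1}$ | $\Gamma\chi_\Sigma$ |
| (MC) | $\mathcal A$ | $\nu^{1/4}$ | $\varepsilon^{-2}$ | $\nu\varepsilon^{-2}$ | $R^{-4}+\Gamma\chi_\Sigma$ |
| (MY) | $\mathcal A$ | $\nu^{1/4}$ | $(\nu\varepsilon)^{-1}$ | $\varepsilon^{-1}$ | $R^{-4}+\Gamma\chi_\Sigma$ |

**From now on we assume $0<\nu\le1$ and $\gamma\ge1$.** Define

$$\Phi=1+\min\Big\{\frac Rh,\ \gamma^{2/9}+\Big(\frac{\gamma h}R\Big)^{1/3}\Big\}\ \sim\ \begin{cases}\gamma^{2/9},&h\le R\gamma^{-1/3},\\ (\gamma h/R)^{1/3},&R\gamma^{-1/3}\le h\le R\gamma^{-1/4},\\ 1+R/h,&h\ge R\gamma^{-1/4}.\end{cases}$$

The first case is what we call a fine mesh. The supremum of $\Phi$ over all mesh sizes is of order $\gamma^{1/4}$.

**THEOREM 3.1.** *Consider (CC), (MC) or (MY) under the above assumptions.*

*(a) There is an active set for which every admissible pair satisfies*
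$$\kappa(\widehat{\mathcal K}^{-1}\mathcal K)\ge\frac{c\,\Phi}{\Lambda(\widehat A)^2\Lambda(\widehat S)^2}.$$

*(b) For every active set there is an admissible pair of Stieltjes matrices with $\kappa(\widehat{\mathcal K}^{-1}\mathcal K)\le C\Phi$. Both matrices are block diagonal and diagonally dominant. Their blocks are diagonal or have the sparsity pattern of $L$, and they can be assembled in $O(h^{-d})$ operations.*

No sparsity or block structure is required in part (a).

For (CC) and (MY), one often eliminates $u$ and $\xi$ and applies MINRES with a block diagonal preconditioner. With $(v,z)=(p,-y)$ for (CC) and $(v,z)=(y,p)$ for (MY), the reduced system reads

$$\mathcal K_{\rm red}\begin{pmatrix}v\\ z\end{pmatrix}=\begin{pmatrix}D&L\\ L&-I\end{pmatrix}\begin{pmatrix}v\\ z\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix}.\tag{3.1}$$

Here we represent scalar products by operators, so that $\|v\|_{\mathcal Y}^2=(\mathcal Yv,v)$.

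**THEOREM 3.2.** *Consider (CC) or (MY) under the above assumptions, and let $\mathcal P=\operatorname{diag}(\mathcal Y,\mathcal Z)$ with symmetric positive definite blocks.*

*(a) There is an active set for which every such $\mathcal P$ satisfies*
$$\kappa(\mathcal P^{-1}\mathcal K_{\rm red})\ge\frac{c\,\Phi^{1/2}}{\Lambda(\mathcal Y)\Lambda(\mathcal Z)}.$$

*(b) For every active set there are diagonally dominant Stieltjes matrices $\mathcal Y,\mathcal Z$ with $\kappa(\mathcal P^{-1}\mathcal K_{\rm red})\le C\Phi^{1/2}$. They have the sparsity pattern of $L$ and can be assembled in $O(h^{-d})$ operations.*

By the standard convergence estimates, either construction reduces the error by a fixed factor in $O(\Phi^{1/2})$ iterations. Both proofs use the quantities

$$E(v)=\|Lv\|^2+R^{-4}\|v\|^2+\Gamma\|v\|_\Sigma^2,\qquad H(z)=\|z\|^2+\Gamma^{-1}\|Lz\|^2 .$$

## 4. Lower Bounds

### 4.1. Two Test Functions

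Let $w\le1$ be a positive multiple of $h$. By the *slab of width $w$* we mean

$$\Sigma=\{t\in\Omega:|t_1-t_0|<w/2\},$$

where $t_0=\frac12$ if $w/h$ is even and $t_0=\frac{1+h}2$ otherwise. It is a union of cells. Set

$$\Theta(w)=\frac{R\,\min\{1/w,\ (\Gamma w)^{1/3}\}}{1+\Gamma Rw(w-h)^2}.$$

**LEMMA 4.1.** *There is an absolute constant $C_0$ with the following property. If $\Sigma$ is the slab of width $w$ and $\Theta(w)\ge C_0$, then there are nonzero grid functions $\varphi,\psi$ such that*

$$L\varphi=-\Gamma^{1/2}\varphi\ \text{ on }\Sigma,\qquad L\psi=0\ \text{ on }\Omega\setminus\Sigma,$$

$$(L|\varphi|,|\psi|)^2\ge\max\{36,\ c\,\Theta(w)\}\,E(\varphi)H(\psi).$$

*Proof.* We take $C_0\ge56$, so that $h\le w\le R/56$. Write $\tau=t_1-t_0$.

*Construction of $\varphi$.* Solve the recursion $\Delta_hg=(1+\Gamma^{1/2})\chi_\Sigma\,g$ outwards from $\tau=0$ for an odd function $g(\tau)$ which is positive for $\tau>0$. It is increasing and convex for $\tau>0$, and affine beyond the slab. Normalize its slope there to $1$. Then all slopes lie in $(0,1]$ and $|g(\tau)|\le|\tau|$. The function $|g|$ is convex, with slopes $\pm1$ outside the slab. Therefore

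$$\Delta_h|g|\ge0,\qquad\int_{|\tau|<w/2}\Delta_h|g|\,d\tau=2.\tag{4.1}$$

Fix a smooth function $0\le\zeta\le1$ which equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $[-\frac14,\frac14]$. Put $\varphi=\zeta(\tau/R)\,g(\tau)$ at the cell centers. This function vanishes near the faces $t_1=0$ and $t_1=1$.

On $\Sigma$ we have $L\varphi=-\Gamma^{1/2}\varphi$ and $|\varphi|\le(w-h)/2$. Outside $\Sigma$ we have $|\varphi|\le R$ and $|L\varphi|\lesssim R^{-1}$, and both are supported in a set of measure $O(R)$. Hence

$$E(\varphi)\lesssim R^{-1}+\Gamma w(w-h)^2.\tag{4.2}$$

*Construction of $\psi$.* Let $k=\lfloor\frac1{56}\min\{1/w,(\Gamma w)^{1/3}\}\rfloor$. Then $1\le k<1/h$. Define $\omega>0$ by $\omega^2=1+4h^{-2}\sin^2(k\pi h/2)$. By (1.2), $2k\le\omega\le4k$, and so $\omega w\le1/14$. Let $f(t_1)$ solve the one-dimensional Neumann problem

$$(\omega^2-\Delta_h)f=w^{-1}\chi_\Sigma,$$

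and put $\psi=f(t_1)\cos(k\pi t_2)$ at the cell centers. Then $L\psi=w^{-1}\chi_\Sigma\cos(k\pi t_2)$.

By the maximum principle, $f\ge0$, and its maximum $M$ is attained on the slab. Summing the equation gives $\omega^2\int f=1$. Partial sums give $|\partial_ef|\le1$.

Test the equation with $z=(1-\omega\operatorname{dist}(\cdot,\Sigma))_+$. We have $\|\partial z\|^2\le2\omega$ and $\omega^2\|z\|^2\le\omega^2(3w+2/\omega)\le5\omega$. Also, $\|\partial f\|^2+\omega^2\|f\|^2$ equals the mean of $f$ over the slab, which is at most $M$. The Cauchy-Schwarz inequality yields $1\le7\omega M$. Consequently

$$f\ge M-w\ge M/2\quad\text{on }\Sigma,\tag{4.3}$$

and, because $k^3\le\Gamma w$,

$$H(\psi)\le\frac M{\omega^2}+\frac1{\Gamma w}\lesssim M^2\Big(\frac1k+\frac{k^2}{\Gamma w}\Big)\le\frac{2M^2}k.\tag{4.4}$$

*The pairing.* Outside $\Sigma$, the function $\varphi$ does not change sign within a stencil, so $L|\varphi|=\pm L\varphi$ there. On $\Sigma$ we have $-L|\varphi|=\Delta_h|g|-|\varphi|$. The mean of $|\cos(k\pi t_2)|$ over the cell centers is at least the mean of its square, which is $\frac12$. Thus (4.1) and (4.3) give

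$$-(L|\varphi|,|\psi|)\ge\frac M2-(\|\varphi\|+\|L\varphi\|)\|\psi\|\ge\frac M2-2\sqrt{E(\varphi)H(\psi)} .$$

By (4.2) and (4.4), $M^2\gtrsim\Theta(w)E(\varphi)H(\psi)$. The claim follows for large enough $C_0$. ∎

### 4.2. Slabs as Active or Inactive Sets

**PROPOSITION 4.2.** *If $\Sigma$ is the slab of width $w$, then the inequalities in Theorems 3.1(a) and 3.2(a) hold with $1+\Theta(w)$ in place of $\Phi$.*

*Proof.* Since $\kappa\ge1$ and $\Lambda\ge1$, we may assume $\Theta(w)\ge C_0$. Take $\varphi,\psi$ from Lemma 4.1 and abbreviate $E=E(\varphi)$, $H=H(\psi)$. Both $(|L\varphi|,|\psi|)$ and $(|\varphi|,|L\psi|)$ are at most $\sqrt{EH}$. For the second term we use that $L\psi$ is supported in $\Sigma$.

We first choose $x\in\ker B$ and $q$ for Corollary 2.3.

- For (MY), take $x=(\varphi,L\varphi)$ and $q=\psi$. Then $a(x,x)=E$ and $s(q)=(D^{-1}L\psi,L\psi)+\|\psi\|^2\le H$. Moreover,
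$$b(|x|,|q|)=(L|\varphi|,|\psi|)-(|L\varphi|,|\psi|).$$

- For (MC), take $x=(\varphi,L\varphi)$ and $q=(\psi,-L\psi)$. Since $\Gamma^{1/2}=1/\varepsilon$, we have $\varphi+\varepsilon L\varphi=0$ on $\mathcal A$. So $x\in\ker B$, and $a(x,x)\le E$. From $b((y,u),q)=-(u,\psi+\varepsilon L\psi)$ we get $s(q)\le2H$. Moreover,
$$b(|x|,|q|)=(L|\varphi|,|\psi|)-(|L\varphi|,|\psi|)+2(|\varphi|,|L\psi|).$$

- For (CC), take $x=(\psi,L\psi)$ and $q=(\varphi,\varphi|_{\mathcal A})$. Since $L\psi$ vanishes on $\mathcal A$, we have $x\in\ker B$, and $a(x,x)=H$. From $b((y,u),q)=(y,L\varphi)-(u,\varphi)_\Sigma$ we get $s(q)\le E$. Moreover,
$$b(|x|,|q|)=(L|\varphi|,|\psi|)-(|\varphi|,|L\psi|).$$

In each case $a(x,x)s(q)\le2EH$ and

$$\big|b(|x|,|q|)\big|\ge\big|(L|\varphi|,|\psi|)\big|-3\sqrt{EH}\ge\tfrac12\big|(L|\varphi|,|\psi|)\big|.$$

Corollary 2.3 and Lemma 4.1 now give the first assertion.

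For the reduced system, scale $\mathcal P$ so that $\mathcal K_{\rm red}$ has norm $1$ as a map from the $\mathcal P$ norm to its dual. Its inverse then has norm $\kappa=\kappa(\mathcal P^{-1}\mathcal K_{\rm red})$. Every solution of (3.1) satisfies

$$e^2:=(Dv,v)+\|z\|^2=(f,v)-(g,z).\tag{4.5}$$

For $(f,g)=(\mathcal Y\varphi,0)$, this gives $e^2\le\kappa\|\varphi\|_{\mathcal Y}^2$. On the other hand, $\|\varphi\|_{\mathcal Y}^2=(Dv,\varphi)+(z,L\varphi)\le e\sqrt E$. Hence $\|\varphi\|_{\mathcal Y}^2\le\kappa E$.

For $(f,g)=(0,\mathcal Z\psi)$, we get $e^2\le\kappa\|\psi\|_{\mathcal Z}^2$ and $\|\psi\|_{\mathcal Z}^2=(v,L\psi)-(z,\psi)\le e\sqrt H$. Hence $\|\psi\|_{\mathcal Z}^2\le\kappa H$. Therefore

$$\big|(L|\varphi|,|\psi|)\big|\le\||\varphi|\|_{\mathcal Y}\,\||\psi|\|_{\mathcal Z}\le\Lambda(\mathcal Y)\Lambda(\mathcal Z)\,\kappa\sqrt{EH},$$

and Lemma 4.1 gives the second assertion. ∎

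*Proof of Theorems 3.1(a) and 3.2(a).* Let $w_*=R\gamma^{-1/3}=(\Gamma R)^{-1/3}$ and $w=h\lceil w_*/h\rceil\le1$.

If $h<w_*$, then $w_*\le w\le2w_*$ and $\Theta(w)\ge\gamma^{2/9}/18$. If $h\ge w_*$, then $w=h$ and $\Theta(w)=\min\{R/h,(\gamma h/R)^{1/3}\}$, where $(\gamma h/R)^{1/3}\ge\gamma^{2/9}$. In both cases $\Phi\lesssim1+\Theta(w)$, and Proposition 4.2 applies. ∎

### 4.3. An Example with Fixed Data

The critical width is the one which the penalty itself produces when the state touches its bound along a hyperplane.

**PROPOSITION 4.3.** *Consider (MY) with $\nu=1$, $y_d=1$, $y_a=-\infty$ and $y_b=(t_1-\frac12)^2$ at the cell centers. Let $\varepsilon\le\frac12$ and $h\le\varepsilon^{1/3}$. Then the active set $\{y>y_b\}$ of the solution is a slab of width $w\sim\varepsilon^{1/3}$. For the Newton system at the solution, Stieltjes scalar products therefore give*

$$\kappa(\widehat{\mathcal K}^{-1}\mathcal K)\gtrsim\varepsilon^{-2/9},\qquad\kappa(\mathcal P^{-1}\mathcal K_{\rm red})\gtrsim\varepsilon^{-1/9}.$$

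*Proof.* The solution is the unique $y$ with

$$(I+L^2)y=1-\xi,\qquad\xi=\varepsilon^{-1}(y-y_b)_+ .$$

The one-dimensional version of the problem provides such a $y$. So $y$ depends only on $\tau=t_1-\frac12$, and it is even.

Let $\bar\xi=\int\xi$. Integration gives $2\int y=1-\bar\xi$. Comparing the objective with its value at $y=0$ gives $\|y-1\|\le1$, whence $\int y\ge0$ and $\bar\xi\le1$. Expanding $y=\frac12-(I+L^2)^{-1}\xi$ in cosines and using (1.2), we find

$$|y-\tfrac12|\le\bar\xi\Big(\frac12+\sum_{k\ge1}\frac2{16k^4}\Big)\le\bar\xi,\qquad|\Delta_hy|\le\bar\xi\sum_{k\ge1}\frac2{4k^2}\le1 .$$

If $\bar\xi\le\frac14$, then $y\ge\frac14$, and so $\bar\xi\ge\varepsilon^{-1}\int(\frac14-y_b)\ge\frac1{6\varepsilon}\ge\frac13$. This contradiction shows that $\frac14<\bar\xi\le1$.

The even function $y-y_b$ has second differences in $[-3,-1]$. It is therefore positive exactly on a centered slab, of width $w$ say. Unless $w=1$, comparison with the first inactive cell gives $y-y_b\le\frac38(w+h)^2$, so that $\varepsilon\bar\xi\lesssim w^3$. Comparison with the last active cell gives $y-y_b\ge\frac12\big(\frac14(w-h)^2-\tau^2\big)$ on the slab, so that $\varepsilon\bar\xi\gtrsim w^3$ if $w\ge4h$.

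Since $h\le\varepsilon^{1/3}$, it follows that $w\sim\varepsilon^{1/3}$. Hence $\Theta(w)\gtrsim\varepsilon^{-2/9}$, and Proposition 4.2 applies. ∎

## 5. Scalar Products Attaining the Bounds

In this section $\Sigma$ is an arbitrary union of cells.

### 5.1. The Weight

Put $\lambda=\Gamma^{-1/4}\le R$, $\lambda_h=\max\{\lambda,h\}$ and $R_h=\max\{R,h\}$. We consider dyadic subcubes $T$ of $\Omega$ with side at least $h$, and write $\theta(T)=|\Sigma\cap T|/|T|$. A cube $T$ of side $\ell$ is called *heavy* if it contains a dyadic cube $T'$, possibly $T$ itself, whose side $s$ satisfies

$$\theta(T')\,s^{5/3}\,\ell^{7/3}\ge\lambda_h^4.\tag{5.1}$$

A heavy cube has side at least $\lambda_h$, and every dyadic cube containing it is heavy.

**Algorithm 1** (Computation of the weight).

1. Compute $\theta(T)$ and $\max_{T'\subset T}\theta(T')s^{5/3}$ from fine to coarse, and mark the heavy cubes.
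2. For each cell $j$, let $\ell_j$ be the minimum of $R_h$ and the sides of all heavy cubes containing it.
3. Set $\rho_i=\min_j\big(\ell_j+\frac12|t^i-t^j|_1\big)$.
4. For each edge $e=\{i,j\}$, set $\rho_e=\min\{\rho_i,\rho_j\}$.

Step 3 takes one forward and one backward sweep per coordinate direction. The total cost is thus $O(h^{-d})$. We define

$$\|v\|_+^2=R^{-4}\|v\|^2+\Gamma\|v\|_\Sigma^2+h^d\sum_e\rho_e^{-2}|\partial_ev|^2,\qquad\|z\|_-^2=\|z\|^2+h^d\sum_e\rho_e^2|\partial_ez|^2 .$$

Both norms are given by diagonally dominant Stieltjes matrices. Since $R\le1$,

$$|(Lv,z)|\le\|v\|_+\|z\|_- .\tag{5.2}$$

The analysis also uses the grid function $r=\rho-(\lambda_h-\lambda)$. The definitions give $\lambda_h\le\rho\le R_h$ and

$$|\partial_er|\le\tfrac12,\qquad\lambda\le r\le\min\{\rho,R\},\qquad\rho\le r+h,\qquad\rho_e\le\rho_i\le\tfrac32\rho_e\ \text{ for }i\in e.\tag{5.3}$$

If $\lambda\le h$, then every cell of $\Sigma$ is heavy, and $r=\lambda$ on $\Sigma$. If $\lambda>h$, then $r=\rho$.

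**LEMMA 5.1.** *Every grid function $z$ satisfies*

$$\|r^2z\|_+\lesssim\|z\|_-,\qquad(Lz,r^2z)+\|z\|^2\gtrsim\|z\|_-^2 .\tag{5.4}$$

*Consequently,*

$$\|z\|_-\lesssim\|z\|+\max_{v\ne0}\frac{(Lz,v)}{\|v\|_+}.\tag{5.5}$$

*Proof.* For $e=\{i,j\}$ we have the identity $\partial_ez\,\partial_e(r^2z)=|\partial_e(rz)|^2-z_iz_j|\partial_er|^2$. Each cell belongs to at most $2d$ edges, so

$$(Lz,r^2z)+\|z\|^2\ge\|\partial(rz)\|^2+(1-\tfrac d4)\|z\|^2 .$$

By (5.3), $\rho_e|\partial_ez|\le(r_i+h)|\partial_ez|\le|\partial_e(rz)|+2(|z_i|+|z_j|)$. This proves the second inequality in (5.4).

For the first inequality, (5.3) gives $R^{-2}r^2\le1$ and $\rho_e^{-1}|\partial_e(r^2z)|\lesssim\rho_e|\partial_ez|+|z_j|$. It remains to show

$$\Gamma\|r^2z\|_\Sigma^2\lesssim\|z\|_-^2 .\tag{5.6}$$

This is immediate if $\lambda\le h$, so let $\lambda>h$. Partition $\Omega$ into the maximal dyadic cubes $W$ whose side $\ell$ satisfies $\ell\le\min_W\rho$. If $W\ne\Omega$, its parent contains a cell with $\rho<2\ell$. In all cases, therefore, $\ell\le\rho\le5\ell$ on $W$.

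We claim that every dyadic $T\subset W$ of side $s$ satisfies

$$\Gamma\,\theta(T)\le16\,\ell^{-4}(\ell/s)^{5/3}.\tag{5.7}$$

For $\ell=h$ this follows from $\Gamma<h^{-4}$. For $\ell>h$, no child of $W$ is heavy, since otherwise $\rho\le\ell/2$ on that child. This gives (5.7) for $T\ne W$, and the case $T=W$ follows by averaging over the children.

Let $z_k$ be obtained by averaging $z$ over the dyadic subcubes of $W$ of side $2^{-k}\ell$. The discrete Poincaré inequality gives

$$\|z_k-z_{k-1}\|_W\le\|z-z_{k-1}\|_W\lesssim2^{-k}\ell\,\|\partial z\|_W,$$

where $\|\partial z\|_W$ involves only the edges inside $W$. The difference $z_k-z_{k-1}$ is constant on cubes of side $2^{-k}\ell$. So (5.7) implies

$$\Gamma^{1/2}\ell^2\|z\|_{\Sigma\cap W}\lesssim\|z\|_W+\sum_{k\ge1}2^{5k/6}\,2^{-k}\ell\,\|\partial z\|_W\lesssim\|z\|_W+\ell\|\partial z\|_W .$$

Squaring and summing over $W$ proves (5.6). Finally, (5.5) follows from (5.4) with $v=r^2z$. ∎

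### 5.2. The Main Estimate

The next lemma bounds the energy of a function near its zero set.

**LEMMA 5.2.** *Let $V$ be smooth on $\overline\Omega$, with vanishing normal derivative on every face. For every measurable $G\subset\Omega$ and every $\delta>0$,*

$$\|\nabla V\|_G^2\le d\,\delta^{-2}\|V\|_G^2+2\delta\,\|\nabla V\|\,\|\nabla^2V\| .$$

*Proof.* Let $f$ be the restriction of $V$ to a line parallel to a coordinate axis, and let $Z=\{|f|\le\delta|f'|\}$. Let $g$ be the truncation of $f$ to the interval $[-\delta|f'|,\delta|f'|]$. Then $g$ is Lipschitz, $g'=f'$ a.e. on $Z$, and $|g'|\le\delta|f''|$ a.e. outside $Z$. Since $f'$ vanishes at both end points,

$$\int_Z|f'|^2=-\int gf''-\int_{Z^c}g'f'\le2\delta\int|f'||f''| .$$

Outside $Z$ we have $|f'|^2\le\delta^{-2}f^2$. Integrate over all lines and sum over the coordinate directions. ∎

**PROPOSITION 5.3.** *Every grid function $v$ satisfies $\|v\|_+^2\lesssim\Phi\,E(v)$.*

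*Proof.* Write $E=E(v)$. Only the gradient term of $\|v\|_+^2$ has to be estimated.

*Step 1: Interpolation.* Expand $v$ in products of the cosines $\cos(k\pi t_j)$, $0\le k<1/h$. Let $V$ be the same sum regarded as a smooth function, so that $V(t^i)=v_i$. These cosines have the same orthogonality relations on the grid and on $(0,1)$. With (1.2) we obtain

$$\|V\|=\|v\|,\qquad\|\nabla^2V\|^2=\|\Delta V\|^2\lesssim E,\qquad\|\nabla V\|^2\le\|V\|\|\Delta V\|\lesssim R^2E.\tag{5.8}$$

For a box $U\subset\Omega$ with sides between $\ell$ and $9\ell$, let $P$ be the affine function with the same mean and the same mean gradient as $V$ on $U$. Since $d\le3$, the Poincaré and Sobolev inequalities give

$$\ell^{d-4}\|V-P\|_{L^\infty(U)}^2+\ell^{-2}\|\nabla V-\nabla P\|_U^2\lesssim\|\nabla^2V\|_U^2 .\tag{5.9}$$

If $U$ is the union of the two cells of an edge $e$, this yields $h^d|\partial_ev|^2\lesssim\|\nabla V\|_U^2+h^2\|\nabla^2V\|_U^2$. In view of (5.3) and $\rho\ge h$, it suffices to prove $\|\rho^{-1}\nabla V\|^2\lesssim\Phi E$.

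*Step 2: Separation of scales.* For a heavy cube $T$ of side $\ell$, let $T^*$ be the intersection of $\Omega$ with the concentric cube of side $9\ell$. For fixed $\ell$, these boxes have bounded overlap. Denote their union by $G_\ell$.

Suppose that $\rho_i<R$, and let $\ell$ be dyadic with $\ell\le\rho_i<2\ell$. A minimizing cell $j$ in Step 3 of Algorithm 1 lies in a heavy cube of side at most $\ell$, and hence in one of side exactly $\ell$. It also satisfies $|t^i-t^j|_1<4\ell$. So cell $i$ is contained in $G_\ell$. It follows that

$$\|\rho^{-1}\nabla V\|^2\le R^{-2}\|\nabla V\|^2+\sum_\ell I_\ell,\qquad I_\ell=\ell^{-2}\|\nabla V\|_{G_\ell}^2,$$

where $\ell$ runs over the dyadic numbers in $[\lambda_h,R]$. The first term is $O(E)$ by (5.8). We may assume $h\le R$, since the sum is empty otherwise.

Put

$$\sigma=\frac R\ell,\qquad\gamma_h=\Big(\frac R{\lambda_h}\Big)^4=\min\Big\{\gamma,\frac{R^4}{h^4}\Big\},\qquad\eta=\Big(\frac{\lambda_h}\ell\Big)^4=\frac{\sigma^4}{\gamma_h}\le1 .$$

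We shall prove three bounds:

$$I_\ell\lesssim\sigma^2E,\tag{5.10}$$

$$I_\ell\lesssim\big(\sigma+\gamma_h^{4/15}\sigma^{-2/5}\big)E,\tag{5.11}$$

$$I_\ell\lesssim\gamma_h^2\,\sigma^{-8}E\qquad\text{if }\sigma^3\ge4\gamma_hh/R.\tag{5.12}$$

The first is immediate from (5.8). For the other two, let $T$ be heavy with side $\ell$, and let $P$ be the affine function belonging to $U=T^*$. Choose $T'$ as in (5.1), with side $s=\vartheta\ell$ and density $\theta$. Then

$$1\ge\theta\ge\eta\,\vartheta^{-5/3},\qquad0<\vartheta\le1.\tag{5.13}$$

The quantities $E_T=\|\nabla^2V\|_{T^*}^2+\lambda_h^{-4}\|v\|_{\Sigma\cap T}^2$ satisfy $\sum_TE_T\lesssim E$, where the sum is over the heavy cubes of side $\ell$.

*Step 3: Proof of (5.11).* By (5.13) we have $\vartheta\ge\eta^{3/5}$. Since $d\le3$,

$$|\Sigma\cap T|\ge\theta\vartheta^d\ell^d\ge\eta\,\vartheta^{4/3}\ell^d\ge\eta^{9/5}\ell^d .$$

Hence some cell $i$ in $T$ satisfies $\ell^dv_i^2\le\eta^{-9/5}\lambda_h^4E_T=\eta^{-4/5}\ell^4E_T$. Comparing $V$ with $V(t^i)$ by means of (5.9), we get

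$$\|V\|_{T^*}^2\lesssim\ell^2\|\nabla V\|_{T^*}^2+\eta^{-4/5}\ell^4E_T.$$

Summation gives

$$\|V\|_{G_\ell}^2\le C_1\big(\ell^2\|\nabla V\|_{G_\ell}^2+\eta^{-4/5}\ell^4E\big).$$

Apply Lemma 5.2 with $G=G_\ell$ and

$$\delta=(2dC_1)^{1/2}\ell+(\eta^{-4/5}\ell^4/R)^{1/3}.$$

The gradient term can then be absorbed on the left. With (5.8) we obtain

$$\|\nabla V\|_{G_\ell}^2\lesssim(\delta^{-2}\eta^{-4/5}\ell^4+\delta R)E\lesssim\delta RE.$$

Thus $I_\ell\lesssim(\sigma+\sigma^{2/3}\eta^{-4/15})E$, which is (5.11).

*Step 4: Proof of (5.12).* The condition in (5.12) says that $\eta\ell\ge4h$. By (5.13) and $d\le3$,

$$\theta s\ge\eta\ell\ge4h,\qquad\theta^3s^{d+2}\ge\eta^3\vartheta^{d-3}\ell^{d+2}\ge\eta^3\ell^{d+2}.\tag{5.14}$$

Suppose that $\nabla P\ne0$, and choose a coordinate direction in which the slope of $P$ has modulus at least $|\nabla P|/2$. On each grid line in this direction, the centers with $|P|\le\theta s|\nabla P|/16$ lie in an interval of length $\theta s/4$. There are at most $\theta s/(4h)+1\le\theta s/(2h)$ of them. Such cells therefore fill at most the fraction $\theta/2$ of $T'$.

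Consequently, on cells of $\Sigma\cap T'$ of total measure at least $\theta s^d/2$,

$$\theta s|\nabla P|/16\le|v_i|+\|V-P\|_{L^\infty(T^*)} .$$

We square this inequality, average over these cells, and use (5.9) and (5.14). This gives

$$\ell^{d-2}|\nabla P|^2\lesssim\frac{\ell^{d-2}}{\theta^3s^{d+2}}\|v\|_{\Sigma\cap T}^2+\frac{\ell^2}{(\theta s)^2}\|\nabla^2V\|_{T^*}^2\le\eta^{-2}E_T .$$

The resulting bound is trivial if $\nabla P=0$. By (5.9) again, $\ell^{-2}\|\nabla V\|_{T^*}^2\lesssim\eta^{-2}E_T$. Summing over $T$ proves (5.12).

*Step 5: Summation.* The numbers $\sigma$ form a geometric sequence with ratio $2$. Let

$$\sigma_1=\gamma_h^{1/9},\qquad\sigma_2=\max\big\{\gamma_h^{2/9},\ (4\gamma_hh/R)^{1/3}\big\}.$$

Use (5.10) for $\sigma\le\sigma_1$, (5.11) for $\sigma_1<\sigma\le\sigma_2$, and (5.12) for $\sigma>\sigma_2$. This gives

$$\sum_\ell I_\ell\lesssim\big(\sigma_1^2+\sigma_2+\gamma_h^{4/15}\sigma_1^{-2/5}+\gamma_h^2\sigma_2^{-8}\big)E\lesssim\sigma_2E,$$

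because each of the three terms other than $\sigma_2$ is at most $\gamma_h^{2/9}$.

From $\gamma_h\le\gamma$ we get $\sigma_2\lesssim\gamma^{2/9}+(\gamma h/R)^{1/3}$. From $\gamma_h\le(R/h)^4$ and $h\le R$ we get $\sigma_2\lesssim R/h$. Hence $\sigma_2\lesssim\Phi$. ∎

The norm of $Lv$ in this estimate can be weakened.

**COROLLARY 5.4.** *Let $N(v)=\max_{z\ne0}(Lv,z)/\|z\|_-$. Then*

$$\|v\|_+^2\lesssim\Phi\,\big(N(v)^2+(Dv,v)\big).$$

*Proof.* Solve $(L+r^{-2})v_1=Lv$ and put $z=r^{-2}v_1$. Testing with $z$ gives $(Lz,r^2z)+\|z\|^2=(Lv,z)$. By (5.4),

$$\|v_1\|_+\lesssim\|z\|_-\lesssim N(v).$$

The remainder $v_0=v-v_1$ satisfies $Lv_0=z$. Therefore

$$E(v_0)\lesssim\|z\|^2+(Dv_0,v_0)\lesssim N(v)^2+(Dv,v).$$

For (CC), we have used here that $R=1$ and $\|v_0\|\le\|Lv_0\|$. Now apply Proposition 5.3 to $v_0$. ∎

### 5.3. The Three Newton Systems

*Proof of Theorem 3.1(b).* We choose the following scalar products.

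| | $\lVert x\rVert_{\mathcal X}^2$ | $\lVert q\rVert_{\mathcal Q}^2$ |
|---|---|---|
| (CC) | $\lVert y\rVert_-^2+\nu\lVert u\rVert_\Sigma^2+\lVert u\rVert_{\mathcal A}^2$ | $\lVert p\rVert_+^2+\lVert\xi\rVert_{\mathcal A}^2$ |
| (MC) | $\lVert y\rVert_+^2+\lVert u\rVert^2$ | $\lVert p\rVert_-^2+\varepsilon^2\lVert\xi\rVert_{\mathcal A}^2$ |
| (MY) | $\lVert y\rVert_+^2+\lVert u\rVert^2$ | $\lVert p\rVert_-^2$ |

They have the structure asserted in the theorem. In each case $A\preceq\mathcal X$, and $\|b\|\lesssim1$ follows from (5.2) and the Cauchy-Schwarz inequality. By (2.2), it remains to verify (2.1) with $\alpha_0k_0^2\gtrsim1/\Phi$. We write

$$\|q\|_*^2=q^\top B\mathcal X^{-1}B^\top q=\max_{x\neq0}b(x,q)^2/\|x\|_{\mathcal X}^2.$$

**Control constraints.** On $\ker B$, the control $u=Ly$ vanishes outside $\Sigma$. So $(Ly,v)\le\nu^{1/2}\|u\|\,\|v\|_+$ for all $v$. By (5.5), $\|y\|_-^2\lesssim a(x,x)$, and hence $\alpha_0\gtrsim1$. Furthermore,

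$$\|q\|_*^2=N(p)^2+\Gamma\|p\|_\Sigma^2+\|p-\xi\|_{\mathcal A}^2 .$$

Corollary 5.4 gives $\|p\|_+^2\lesssim\Phi\|q\|_*^2$. Also, $\|\xi\|_{\mathcal A}\le\|q\|_*+\|p\|_+$. Hence $k_0^2\gtrsim1/\Phi$.

**Mixed constraints.** On $\ker B$ we have $u=Ly$ and $\Gamma\|y\|_\Sigma^2=\|u\|_\Sigma^2$, so that $E(y)\le2a(x,x)$. Proposition 5.3 gives $\alpha_0\gtrsim1/\Phi$.

Given $q=(p,\xi)$, choose $y=r^2p$, and choose $u=-y/\varepsilon$ on $\mathcal A$ and $u=-p$ elsewhere. Then $\|x\|_{\mathcal X}\lesssim\|p\|_-$ by (5.4). Since $r^2\ge\lambda^2=\varepsilon$,

$$b(x,q)=(Lp,r^2p)+\varepsilon^{-1}\|rp\|_{\mathcal A}^2+\|p\|_{\Omega\setminus\mathcal A}^2\ge(Lp,r^2p)+\|p\|^2\gtrsim\|p\|_-^2 .$$

Thus $\|p\|_-\lesssim\|q\|_*$. The choice $x=(0,\varepsilon\xi)$, with $\xi$ extended by zero, gives $\varepsilon\|\xi\|_{\mathcal A}\le\|q\|_*+\|p\|$. Hence $k_0\gtrsim1$.

**Moreau-Yosida penalty.** On $\ker B$ we have $a(x,x)=E(y)$, so Proposition 5.3 gives $\alpha_0\gtrsim1/\Phi$. The choice $x=(r^2p,-p)$ together with (5.4) gives $k_0\gtrsim1$. ∎

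### 5.4. The Reduced Systems

*Proof of Theorem 3.2(b).* Define

$$\|v\|_{\mathcal Y}^2=(Dv,v)+\Phi^{-1/2}\|v\|_+^2,\qquad\|z\|_{\mathcal Z}^2=\Phi^{1/2}\|z\|_-^2 .$$

By (5.2), $\mathcal K_{\rm red}$ has norm at most $2$ as a map from the $\mathcal P$ norm to its dual.

Let $(v,z)$ solve (3.1). Denote its $\mathcal P$ norm by $X$, and the dual norm of $(f,g)$ by $F$. By (4.5), $e^2\le FX$.

Since $\|\cdot\|_{\mathcal Y}\le\sqrt2\|\cdot\|_+$, the equation $Lz=f-Dv$ and (5.5) give $\|z\|_-\lesssim e+F$. The equation $Lv=g+z$ gives $N(v)\le\Phi^{1/4}F+e$. Corollary 5.4 then yields $\|v\|_+^2\lesssim\Phi(e^2+\Phi^{1/2}F^2)$. Altogether,

$$X^2\lesssim\Phi^{1/2}e^2+\Phi F^2\le\Phi^{1/2}FX+\Phi F^2 .$$

Hence $X\lesssim\Phi^{1/2}F$, which is the required bound for the inverse. ∎

**REMARK 5.5.** The blocks need not be inverted exactly. Replacing them by spectrally equivalent matrices, and rescaling in the pcg case, changes only the constants. Since the blocks are symmetric and diagonally dominant, the randomized construction of [15] supplies approximate inverses which can be applied in nearly linear time.

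## 6. Concluding Remarks

**Summary and Conclusions.** For the discrete model problems considered here, we have determined up to absolute constants the best worst-case condition number that Stieltjes scalar products can achieve in the method of [6]. On fine meshes it is $\gamma^{2/9}$, and uniformly over all meshes it is $\gamma^{1/4}$. For the reduced (CC) and (MY) systems with block diagonal preconditioners, the corresponding orders are $\gamma^{1/9}$ and $\gamma^{1/8}$.

For fixed $\nu$, the exponent of $1/\varepsilon$ for mixed constraints remains twice that of the Moreau-Yosida penalty. The factor of two found in [6] thus persists under the best choice of scalar products in this class.

Theorem 3.1(a) also constrains preconditioners outside the class. Any family of admissible pairs whose condition numbers are bounded for all active sets must satisfy $\Lambda(\widehat A)\Lambda(\widehat S)\gtrsim\Phi^{1/2}$, with a constant depending on that bound. At least one of its two norms therefore cannot be uniformly equivalent to a Stieltjes norm.

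**Outlook.** Our lower bounds concern condition numbers. They do not exclude faster Krylov convergence due to clustering of eigenvalues, and we have not proved lower bounds for iteration counts. The constants have not been optimized, and the practical performance of the weight with geometric multigrid remains to be tested.

Unstructured meshes and mixed constraints with $\varepsilon^2>\nu$ are not covered. Finally, the embedding of $H^2$ into $L^\infty$ and the exponent $5/3$ in (5.1) both rely on $d\le3$. We do not know whether $2/9$ remains the correct exponent in higher dimensions.
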